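# Maximal ignorance among the $L_\infty$ consistent approximations of a belief function is EXPTIME-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cuzzolin described the consistent belief functions nearest to a given one, in the $L_\infty$ norm on belief values, as a box that also contains points with negative masses. He left the computation of the proper solutions open. We prove that optimizing even one mass over them is intractable. Let $b$ be given by its focal elements and rational masses on a frame of size $n$, and let $\iota(b)$ be the largest mass that a proper solution assigns to the whole frame. Comparing $\iota(b)$ with a rational threshold is EXPTIME-complete. Unconditionally, no deterministic multitape Turing machine does so in time $2^{(1-\eta)n}$ times a polynomial in the input length, for any $\eta>0$. There are inputs of polynomial length for which the denominator of $\iota(b)$ has $2^{n-o(n)}$ digits, and every solution attaining $\iota(b)$ has $2^{n-o(n)}$ focal elements. These two exponents are optimal. The bounds above concern exact answers; we also show that approximating $\iota(b)$ within a small absolute constant is NP-hard.

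## 1. Introduction

A belief function [1, 2] distributes a unit of mass among subsets of a finite frame $\Theta$, its focal elements. It is *consistent* when some element of $\Theta$ belongs to all of them. Evidence pooled from several sources often lacks this property, and one may wish to restore it with as little change as possible.

*Consistent approximation.* Cuzzolin [3] studied this problem for the $L_1$, $L_2$ and $L_\infty$ norms, applied either to masses or to belief values. For belief values, and a fixed common element, the $L_1$ and $L_2$ problems are solved by the focused transformation of Dubois and Prade [4]. The $L_\infty$ solutions form a box centred at that transformation.

Some points of the box have negative masses. Computing the *proper* solutions is left open in [3, Section 5.3]. The conclusions of [3] suggest studying the solution polytope by analogy with the polytope of probabilities that dominate a belief function.

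One proper solution, the centre, is easy to find. To choose among the others, a basic question is how much mass can be left on $\Theta$, where it expresses ignorance. We call this amount the *maximal ignorance* $\iota(b)$. Over the box, and over the proper $L_\infty$ solutions in the mass space, the same question has a one-line answer.

*Complexity of belief calculus.* Dempster's rule is #P-complete [5], and several optimization problems with evidential costs are NP-hard [6]. The closest result we know is due to Bhaskar and Kumar [7]. They show that it is NP-complete to decide whether a list of prescribed values extends to a coverage function, that is, to an unnormalized plausibility function. A feasible list always has a small witness, and none of these results yields an unconditional exponential lower bound.

Exact values of zero-sum games given by circuits are EXPTIME-hard [8, 9]. There the input specifies the constraint matrix. In our problem the matrix is fixed by set inclusion, all tolerances are equal, and the objective is one coordinate.

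*Contribution and outline.* We prove three lower bounds. Each holds for belief functions with a unique most plausible element and at distance exactly $1/200$ from consistency.

- Deciding whether $\iota(b)\ge\tau$ is EXPTIME-complete. On deterministic multitape Turing machines, the exponential factor in the running time cannot be $2^{(1-\eta)n}$ (Theorem 3).
- The number $\iota(b)$, and every solution attaining it, can have size $2^{n-o(n)}$ for inputs of polynomial length. This matches the general upper bound up to the $o(n)$ term (Theorem 4).
- Approximating $\iota(b)$ within $1/40000$ is NP-hard (Theorem 2).

Section 2 sets up the problem. Section 3 gives the main construction, which expresses two-sided bounds on an unknown set function through the single mass $m(\Theta)$. Section 4 encodes computations in such bounds, using only $1+o(1)$ frame elements per bit of memory. It draws on Horn clauses as linear inequalities [10], alternation [11] and superimposed codes [12]. Section 5 discusses the scope of the results. Two technical proofs are in the Appendix.

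## 2. Theory: proper consistent approximations

### 2.1. Belief functions and positive set functions

Let $|\Theta|=n$. A belief function has the form $b(A)=\sum_{B\subseteq A}m_b(B)$, where $m_b\ge0$, $m_b(\emptyset)=0$ and the masses sum to one. Its *core* is the intersection of its focal elements, so consistent means having a non-empty core. As an input, $b$ is the list of its focal elements, written as bit vectors, and of their masses, written as fractions in binary.

Every real function $f$ on the subsets of a finite set $Y$ has a unique expansion
$$f(W)=\sum_{B\subseteq W}\hat f(B).$$
We call $f$ *positive* if all its coefficients $\hat f(B)$ are non-negative, and write $\|f\|_*=\sum_B|\hat f(B)|$. Such functions are given by their non-zero coefficients. Inequalities between functions are meant pointwise.

### 2.2. The box and its proper part

Let $\mathcal A(b)$ be the set of consistent belief functions $c$ minimizing $\max_A|b(A)-c(A)|$. We recall its description from [3].

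If $x$ lies in the core of $c$, then $c$ vanishes on the events that omit $x$, and the largest error on those events is $b(\{x\}^c)$. The *focused transformation* $b^x$ moves the mass of each $B$ to $B\cup\{x\}$. It agrees with $b$ on all events containing $x$. The minimal distance is therefore
$$\varepsilon=\varepsilon(b)=\min_x b(\{x\}^c).$$
The minimizing $x$ are the most plausible elements, and $\mathcal A(b)$ is the union over them of the polytopes
$$\mathcal A^x(b)=\big\{c:\ x\text{ is in the core of }c,\ \ |c(A)-b(A)|\le\varepsilon\ \text{ for all }A\ni x\big\}.\tag{1}$$
Allowing negative masses in (1) gives the box of [3].

Individual belief values cause no difficulty. For $x\in A\ne\Theta$, the range of $c(A)$ over $\mathcal A^x(b)$ is $[b(A)-\varepsilon,b(A)+\varepsilon]\cap[0,1]$. To see this, start from $b^x$ and move at most $\varepsilon$ of mass either to $A$ from sets not contained in $A$, or to $\Theta$ from sets contained in $A$.

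### 2.3. Maximal ignorance

**Definition 1.** $\iota(b)=\max\{m_c(\Theta):c\in\mathcal A(b)\}$.

**Lemma 1.** *For an input of length $s$, $\iota(b)$ is computable in time $2^{O(n)}s^{O(1)}$. If the masses of $b$ are multiples of $1/G$, for an integer $G$, and some maximizer has $t$ focal elements, then the denominator of $\iota(b)$ is at most $G\cdot t!$. Always $t\le2^{n-1}$.*

*Proof.* By (1), it suffices to solve at most $n$ linear programs, each in $2^{n-1}$ masses. Restrict the relevant program to the $t$ focal elements of a maximizer. Its value is unchanged and is attained at a vertex. That vertex solves a non-singular $t\times t$ system with entries in $\{0,1\}$ and right-hand sides in $G^{-1}\mathbb Z$. The determinant has absolute value at most $t!$, so Cramer's rule gives the bound. $\square$

#### 2.3.1. Ternary example

The running example of [3] has masses $0.2$, $0.1$, $0.4$, $0.3$ on $\{x\}$, $\{y\}$, $\{x,y\}$, $\{y,z\}$. Here $\varepsilon=0.2$, attained at $y$, and the box is
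$$-0.1\le c(y)\le0.3,\qquad0.5\le c(x,y)\le0.9,\qquad0.2\le c(y,z)\le0.6.$$
Over the box, $m_c(\Theta)=1+c(y)-c(x,y)-c(y,z)$ has maximum $0.6$, at a vertex where $m_c(y,z)=-0.1$. A proper solution satisfies $m_c(\Theta)\le1-c(x,y)\le0.5$. The masses $0.2$, $0.3$, $0.5$ on $\{y\}$, $\{x,y\}$, $\Theta$ attain this bound, so $\iota(b)=0.5$.

## 3. Calculation: from two-sided bounds to a single mass

Fix rational functions $\ell,\Delta$ on the subsets of $Y$, with coefficients of either sign, such that
$$\|\ell\|_*+2\|\Delta\|_*\le1.\tag{2}$$
We construct a belief function whose maximal ignorance tests whether a positive function lies between $\ell$ and $\ell+\Delta$, up to a factor of two in $\Delta$.

The construction opposes even and odd sets, as in the extremal examples for inclusion–exclusion [13]. On $K=\{1,2,3,4\}$, give each $Z\subseteq K$ the weight $2^{|Z|}-1$. Inside a set of size $1$, $2$, $3$ or $4$, the odd subsets outweigh the even ones by $1$, $-1$, $1$ or $-1$, respectively. Every error is thus at the limit of a unit tolerance. We perturb this configuration by $\ell$ and $\Delta$.

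### 3.1. The belief function

Let $\Theta$ be the disjoint union of $K$, $Y$, $\{x\}$ and a non-empty set $P$. Put $J=\{1,2\}$. Define $R$ by $\hat R=|\hat\ell|+2|\hat\Delta|$, so that $0\le R\le1$. For $Z\subseteq K$ set
$$E_Z=2^{|Z|}-1+R+\rho_Z,\qquad
\rho_Z=\begin{cases}\ell&Z=J,\\-\Delta&Z=\{1,2,3\}\text{ or }\{1,2,4\},\\-2\Delta&Z=K,\\0&\text{otherwise.}\end{cases}$$
Each $R+\rho_Z$ is positive and at most $2$. Hence $E_Z$ is positive, with
$$\hat E_Z(\emptyset)\ge2^{|Z|}-1,\qquad E_Z(Y)\le2^{|Z|}+1.\tag{3}$$

For $Z\subseteq K$ and $B\subseteq Y$, define the *low* and *high* sets
$$\mathrm{lo}(Z,B)=Z\cup B\cup\{x\},\qquad\mathrm{hi}(Z)=Z\cup Y\cup P\cup\{x\}.$$
No low set contains a high set, and $\mathrm{hi}(K)=\Theta$. In this section *weight* means $200$ times mass. Assign

- weight $\hat E_Z(B)$ to $\mathrm{lo}(Z,B)$ when $|Z|$ is even;
- weight $17$ to $\mathrm{hi}(Z)$ when $|Z|$ is odd;
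- the remaining weight $a$ to $\Theta$.

By (3) the first group weighs at most $49$, and the second weighs $136$, so $15\le a\le64$. Finally, move one unit of weight from $K\cup\{x\}$ to $K$, which (3) permits. This defines $b$.

We have $b(\{x\}^c)=1/200$. Every other element is omitted by some $\mathrm{lo}(Z,\emptyset)$ with $|Z|=2$, which has weight at least $3$. Thus $\varepsilon(b)=1/200$ and $\mathcal A(b)=\mathcal A^x(b)$. Put
$$\tau=\big(a+E_K(Y)+15\big)/200<1.$$

### 3.2. What a maximizer must satisfy

Let $c\in\mathcal A(b)$ attain $\iota(b)$, and put $h=200(c-b)$. Then $|h|\le1$ and $h(\Theta)=0$.

Under $b$, the supersets of $K$ weigh $a+E_K(Y)$. By inclusion–exclusion, their weight under $c$ exceeds this by
$$\sum_{T\subseteq K}(-1)^{|T|}h(\Theta\setminus T)\le15.$$
So $g:=200(\tau-\iota(b))$ is non-negative, and under $c$ the supersets of $K$ other than $\Theta$ weigh at most $g$.

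Let $\nu_Z(W)$ be the weight under $c$ of the sets $\mathrm{lo}(Z,B)$ with $B\subseteq W$. Each $\nu_Z$ is positive, and $\nu_K\le g$. For even $|Z|$, Möbius inversion on $K$ gives
$$f_Z(W):=\nu_Z(W)-E_Z(W)=\sum_{z\subseteq Z}(-1)^{|z|}\,h\big(\mathrm{lo}(z,W)\big).$$
The difference $f_J-f_\emptyset$ has $3$ terms and $f_K-f_J$ has $12$. Therefore $f_\emptyset-3\le f_J\le f_K+12$. Substituting $E_\emptyset=R$, $E_J=3+R+\ell$ and $E_K=15+R-2\Delta$, we obtain
$$\ell\ \le\ \ell+\nu_\emptyset\ \le\ \nu_J\ \le\ \ell+2\Delta+\nu_K\ \le\ \ell+2\Delta+g.\tag{4}$$

### 3.3. Building a proper solution

Conversely, let $\nu$ be positive with $\ell-\delta\le\nu\le\ell+\Delta$, where $0\le\delta\le1$. By (2), $\nu(Y)\le1$.

Put $d(Z)=(-2)^{|Z|}$ for $Z\ne K$, and $d(K)=15$. Then
$$\sum_{Z\subseteq z}d(Z)=(-1)^{|z|}\quad(z\ne K),\qquad\sum_{Z\subseteq K}d(Z)=0.\tag{5}$$
Define $c^*$ by giving weight $\hat E_Z(B)$ to $\mathrm{lo}(Z,B)$ for odd $|Z|$, and weight $\hat\nu(B)$ to $\mathrm{lo}(J,B)$. Choose the weight of $\mathrm{hi}(Z)$ so that the sets meeting $K$ exactly in $Z$ weigh $d(Z)$ more under $c^*$ than under $b$. Explicitly, this weight is
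$$\begin{cases}17-2^{|Z|}-E_Z(Y)&|Z|\text{ odd},\\E_J(Y)+4-\nu(Y)&Z=J,\\200\tau&Z=K,\\E_Z(Y)+2^{|Z|}&\text{otherwise.}\end{cases}$$
These numbers are non-negative by (3), and the total weight is $200$ by (5). So $c^*$ is a belief function with $x$ in its core and $m_{c^*}(\Theta)=\tau$.

We claim that $h^*=200(c^*-b)$ satisfies $|h^*(A)|\le1+\delta$ whenever $x\in A$. Write $z=A\cap K$ and $W=A\cap Y$. If $A\supseteq Y\cup P$, the claim follows from (5). Otherwise $A$ contains no high set, and
$$h^*(A)=\mathbf 1_{J\subseteq z}\,\nu(W)-\sum_{Z\subseteq z}(-1)^{|Z|}E_Z(W).$$
With all functions evaluated at $W$, this equals
$$\begin{cases}-R&z=\emptyset,\\-1+\nu-\ell&z=J\text{ or }K,\\1+\nu-\ell-\Delta&z=\{1,2,3\}\text{ or }\{1,2,4\},\\-(-1)^{|z|}&\text{otherwise.}\end{cases}$$
The claim follows from $-\delta\le\nu-\ell\le\Delta\le1/2$.

Since $b^x$ agrees with $b$ on events containing $x$, the mixture $(c^*+\delta b^x)/(1+\delta)$ satisfies (1). Its mass on $\Theta$ is at least $\tau/(1+\delta)\ge\tau-\delta$. Together with (4), this proves the following.

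**Theorem 1.** *Given $\ell,\Delta$ satisfying (2) and $n\ge|Y|+6$, one can construct, in time polynomial in $n$ and the input length, a belief function $b$ on $n$ elements and a rational $\tau\ge\iota(b)$. The function $b$ has a unique most plausible element, $\varepsilon(b)=1/200$, and:*

1. *some positive $\nu$ satisfies $\ell\le\nu\le\ell+2\Delta+200(\tau-\iota(b))$;*
2. *if some positive $\nu$ satisfies $\ell-\delta\le\nu\le\ell+\Delta$, where $0\le\delta\le1$, then $\iota(b)\ge\tau-\delta$.*

*If all coefficients of $\ell,\Delta$ are multiples of $1/\Lambda$, for an integer $\Lambda$, then $\tau$ and the masses of $b$ are multiples of $1/(200\Lambda)$.*

### 3.4. Hardness at constant precision

**Theorem 2.** *It is NP-hard to approximate $\iota(b)$ within additive error $1/40000$.*

*Proof.* Håstad [14] proved that, for every $\eta>0$, it is NP-hard to distinguish satisfiable formulas with three literals per clause from those in which no assignment satisfies more than a fraction $7/8+\eta$ of the clauses. Take $\eta=1/72$.

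Let $Y$ be the set of variables, and let $v(W)$ be the fraction of clauses falsified when exactly the variables in $W$ are true. Then $\|v\|_*\le8$, so $\ell=0$ and $\Delta=(v-1/9)/18$ satisfy (2).

If $v\ge1/9$ everywhere, part 2 of Theorem 1 with $\nu=0$ gives $\iota(b)=\tau$. If $v(W)=0$ for some $W$, part 1 gives $0\le-1/81+200(\tau-\iota(b))$, and so $\iota(b)\le\tau-1/16200$. $\square$

## 4. Calculation: exponential lower bounds

### 4.1. Tape formulas

We need a short description of formulas with exponentially many variables.

**Definition 2.** A *tape formula* $\Phi$ has $r\ge1$ cells, an alphabet $\Sigma$ with $|\Sigma|\ge2$, and a set $Q$ of labels, each with a position $j(q)\in\{1,\dots,r\}$. Its variables are $X(q,u)$ for $q\in Q$ and $u\in\Sigma^r$. We identify $X(q,u)$ and $X(q,u')$ when $u$ and $u'$ differ only in cell $j(q)$. A *signed label* is $q$ or $\neg q$, and $X(\neg q,u)$ means $\neg X(q,u)$.

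The clauses are given by a list of *schemes*. A scheme consists of a set $S$ of at most three signed labels and sets $\Sigma_1,\dots,\Sigma_r\subseteq\Sigma$. It stands for the clauses
$$\bigvee_{p\in S}X(p,u),\qquad u\in\Sigma_1\times\dots\times\Sigma_r.$$
The size $|\Phi|$ is $r+|\Sigma|+|Q|$ plus the number of schemes.

A *$\delta$-solution* gives each literal a value in $[0,1]$, so that complementary literals sum to $1$ and the literals of each clause sum to at least $1-\delta$.

**Lemma 2.** *Let $\lambda$ be least with $\binom{\lambda}{\lfloor\lambda/2\rfloor}\ge|\Sigma|$. In time $|\Phi|^{O(1)}$ one can construct a set $Y$ of size $r\lambda+O(\log|\Phi|)$ and functions $\ell,\Delta$ with integer coefficients, such that $\|\ell\|_*+2\|\Delta\|_*\le|\Sigma|^r|\Phi|^{O(1)}$ and:*

1. *if some positive $\nu$ satisfies $\ell\le\nu\le\ell+2\Delta$, then $\Phi$ has a $0$-solution;*
2. *if $\Phi$ has a $\delta$-solution, then some positive $\nu$ satisfies $\ell-\delta\le\nu\le\ell+\Delta$.*

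The proof is in the Appendix.

### 4.2. Alternating machines

A *$k$-bit machine* is an alternating Turing machine [11] with one binary tape of $k$ cells, initially zero, and an explicit transition table of size $k^{O(1)}$. Implied constants may depend on this exponent. The head may stay in place and never leaves the tape.

A non-halting configuration $\xi$ is existential or universal, and has two successors $\xi^1,\xi^2$, possibly equal. The *accepted* configurations form the least set containing the accepting halting ones, the existential ones with an accepted successor, and the universal ones with both successors accepted. The machine accepts if its initial configuration $\xi_0$ is accepted. We regard a deterministic step as a universal step with $\xi^1=\xi^2$.

**Lemma 3.** *There is a bound $n_0(k)=k+O(k\log\log k/\log k)$ with the following property. Given a $k$-bit machine and $n\ge n_0(k)$, one can construct in time $n^{O(1)}$ a belief function $b$ on $n$ elements and a threshold $\tau$ such that:*

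1. *$\iota(b)<\tau$ if the machine accepts, and $\iota(b)=\tau$ otherwise;*
2. *if the machine is deterministic and accepts after $T$ steps, then $\iota(b)\ge\tau-2^{-T}$.*

*The masses and $\tau$ have a common denominator $G=2^{O(k)}$. The function $b$ has a unique most plausible element, and $\varepsilon(b)=1/200$.*

*Proof.* Group the tape into $r=\lceil k/\kappa\rceil$ cells of $\kappa=\lceil\log_2k\rceil$ bits, keeping the position within a cell in the state. Then $|\Sigma|=2^\kappa$. Since $\binom{\lambda}{\lfloor\lambda/2\rfloor}\ge2^\lambda/(\lambda+1)$, we have $\lambda=\kappa+O(\log\kappa)$, and so $r\lambda=k+O(k\log\log k/\log k)$.

Take a variable $X_\xi$ for each configuration, and two more variables $X_{\xi,1},X_{\xi,2}$ for each non-halting one. Let $\Phi$ have the clauses
$$\begin{array}{ll}
\neg X_{\xi_0},&\\
X_\xi&\xi\text{ halting and accepting},\\
\neg X_{\xi^i}\vee X_{\xi,i}&\xi\text{ non-halting},\ i=1,2,\\
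\neg X_{\xi,i}\vee X_\xi&\xi\text{ existential},\ i=1,2,\\
\neg X_{\xi,1}\vee\neg X_{\xi,2}\vee X_\xi&\xi\text{ universal}.
\end{array}$$

This is a tape formula of size $k^{O(1)}$. For each triple of a state, a head position $j$ and a scanned symbol, use labels $q,q_1,q_2$ at position $j$ for the three kinds of variable. The word $u$ supplies the other cells.

Only the third line involves two configurations. Suppose that transition $i$ writes $\sigma'$ and moves to cell $j'$. For each symbol $\sigma''$ that can then be scanned, let $q'$ be the label of the successor. Use the scheme $S=\{\neg q',q_i\}$ with the restrictions $u_j=\sigma'$ and $u_{j'}=\sigma''$. Since $X(q_i,u)$ ignores cell $j$, these schemes give exactly the required clauses.

Suppose the machine does not accept. Give $X_\xi$ the value $1$ if $\xi$ is accepted and $0$ otherwise, and give $X_{\xi,i}$ the value of $X_{\xi^i}$. This is a $0$-solution.

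Suppose the machine accepts. In a $0$-solution, induction on the definition of acceptance forces $X_\xi=1$ for every accepted $\xi$. This violates the first clause, so no $0$-solution exists.

For a deterministic accepting run $\xi_0,\dots,\xi_T$, whose configurations are necessarily distinct, put
$$X_{\xi_t}=1-2^{-t}\quad(t\le T),\qquad X_{\xi_t,1}=X_{\xi_t,2}=1-2^{-t-1}\quad(t<T).$$
Give all other variables the value $1$. Every clause has sum at least $1$, except the clause $X_{\xi_T}$, whose sum is $1-2^{-T}$. This is a $2^{-T}$-solution.

Now apply Lemma 2, divide $\ell$ and $\Delta$ by the integer $\Lambda=1+\|\ell\|_*+2\|\Delta\|_*=2^{O(k)}$, and apply Theorem 1. If $\iota(b)=\tau$, the first parts of those two results give a $0$-solution. If a $\delta$-solution exists with $\delta\le1$, their second parts give $\iota(b)\ge\tau-\delta$. Both assertions follow. $\square$

### 4.3. Running time

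Chandra, Kozen and Stockmeyer [11] simulate time $2^k$ in alternating space $O(k)$. We need the leading constant to be $1$. The Appendix obtains this by recursive halving of time intervals, an idea from [15, 16].

**Lemma 4.** *Fix a deterministic multitape Turing machine $M$. Given a word $v$ and $k\ge|v|$ such that $M$ halts on $v$ within $2^k$ steps, one can construct in time $k^{O(1)}$ a $(k+4)$-bit machine that accepts if and only if $M$ rejects $v$.*

**Theorem 3.** *Deciding whether $\iota(b)\ge\tau$, given $b$ and a rational $\tau$, is EXPTIME-complete. For no $\eta>0$ can a deterministic multitape Turing machine decide it in time $2^{(1-\eta)n}s^{O(1)}$, where $s$ is the input length. Both statements hold when $b$ has a unique most plausible element and $\varepsilon(b)=1/200$.*

*Proof.* Membership follows from Lemma 1. Let $M$ decide a language in EXPTIME. Lemmas 4 and 3, with $k$ polynomial in $|v|$, produce in polynomial time a pair $(b,\tau)$ such that $\iota(b)\ge\tau$ exactly when $M$ accepts $v$. This proves hardness.

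For the time bound we may assume $\eta<1$. By the multitape time hierarchy theorem [15], some language is decidable in time $O(2^{|v|})$ but not in time $O(2^{(1-\eta/2)|v|})$. For this language we can take $k=|v|+O(1)$. The reduction then has $n=(1+o(1))|v|$ and $s=|v|^{O(1)}$. An algorithm with the stated running time would decide the language in time $2^{(1-\eta+o(1))|v|}$, a contradiction. $\square$

### 4.4. Size of the answer

**Theorem 4.** *For every sufficiently large $n$ there is a belief function $b$ on $n$ elements, with $n^{O(1)}$ focal elements and masses with a common denominator $2^{O(n)}$, such that each of the following is at least $2^{\,n-O(n\log\log n/\log n)}$:*

- *the number of binary digits of the denominator of $\iota(b)$ in lowest terms;*
- *the number of focal elements of any $c\in\mathcal A(b)$ attaining $\iota(b)$.*

*For every belief function on $n$ elements whose masses have such a denominator, both quantities are $O(n2^n)$.*

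*Proof.* Choose $k=n-O(n\log\log n/\log n)$ with $n_0(k)\le n$. Apply Lemma 3 to a deterministic machine that counts from $0$ to $2^k-1$ and then accepts. It takes $T\ge2^k-1$ steps, and
$$0<\tau-\iota(b)\le2^{-T}.$$
If $\iota(b)$ has denominator $q$, this difference is at least $1/(Gq)$. Hence $\log_2q\ge2^k-O(n)$.

If a maximizer has $t$ focal elements, Lemma 1 gives $\log_2q\le\log_2G+nt$. Thus $t\ge(2^k-O(n))/n$. The upper bounds follow from Lemma 1 with $t\le2^{n-1}$. $\square$

## 5. Discussion

### 5.1. Mass space, belief space and dominating probabilities

The neighbouring problems in [3] all have explicit answers.

- In the mass space, let $\mu$ be the largest mass of a set omitting $x$. The partial $L_\infty$ solutions allow each mass $m_b(B)$ with $x\in B\ne\Theta$ to change by $\mu$. The largest proper value of $m(\Theta)$ is therefore $1-\sum_{x\in B\ne\Theta}\max\{0,m_b(B)-\mu\}$.
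- In the belief space, the partial $L_1$ and $L_2$ solution is the single point $b^x$.
- Over the $L_\infty$ box, with negative masses allowed, Möbius inversion gives the maximum $m_{b^x}(\Theta)+(2^{n-1}-1)\varepsilon$.

By Theorem 3, no formula that can be evaluated in polynomial time does the same for the proper part of the box.

The analogy with the probabilities dominating $b$ also has a definite limit. Over that polytope, the maximal expectation of a function $f$ is $\sum_Bm_b(B)\max_{y\in B}f(y)$, and the coordinates of every vertex are sums of input masses. In contrast, $\iota(b)$ is a mass coordinate of a vertex of some $\mathcal A^x(b)$, and it can have $2^{n-o(n)}$ digits.

### 5.2. The role of precision

Theorems 3 and 4 concern exact answers. A sampling argument, as used for games in [17], shows why this restriction is needed.

Let $\varepsilon>0$ and $0<\delta\le1$. Draw $\lceil(n+2)/(\varepsilon\delta)^2\rceil$ focal elements independently from a maximizer $c\in\mathcal A^x(b)$, and let $c'$ be the empirical belief function. By Hoeffding's inequality and a union bound, with positive probability all belief values and the mass of $\Theta$ are within $\varepsilon\delta$ of those of $c$. Then $(c'+\delta b^x)/(1+\delta)$ belongs to $\mathcal A^x(b)$ and gives $\Theta$ mass at least $\iota(b)-2\delta$.

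When $\varepsilon$ and $\delta$ are at least inverse-polynomial, this is a certificate of polynomial size that can be checked in coNP. Hence Theorem 2 cannot be strengthened to EXPTIME-hardness at $\varepsilon=1/200$ unless $\mathrm{EXPTIME}=\Sigma_2^p$.

## 6. Conclusions

Requiring non-negative masses turns the box of $L_\infty$ consistent approximations into a polytope over which maximizing one mass is provably intractable. In the worst case, the exact optimum and the solutions attaining it are as large as the power set of the frame, up to a factor $2^{o(n)}$, even for inputs of polynomial length.

Two quantitative questions remain open. One is the exact exponent of the running time, which we have placed between $n$ and $O(n)$. The other is the best additive error achievable in polynomial time.

## Appendix

**Proof of Lemma 2.**

*Codes.* Put $L=\lceil\log_2(2|Q|)\rceil$. Greedily choose words of length $3L$ over $16$ letters, any two agreeing in fewer than $L$ positions. Each choice excludes at most $\binom{3L}{L}16^{2L}\le2^{11L}$ of the $2^{12L}$ words. So we can choose one word for each signed label $p$, in polynomial time.

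Let $\Gamma(p)$ be the set of position–letter pairs of this word, inside a block $C_0$ of $48L$ points. No $\Gamma(p)$ is covered by three others. This is the superimposed code construction of [12].

Take further disjoint blocks $C_1,\dots,C_r$ of size $\lambda$. In $C_j$, represent the symbols $\sigma\in\Sigma$ by distinct sets $\gamma_j(\sigma)$ of size $\lfloor\lambda/2\rfloor$. Define
$$F(p,u)=\Gamma(p)\cup\bigcup_{j\ne j(p)}\gamma_j(u_j),\qquad W(S,u)=\bigcup_{p\in S}\Gamma(p)\cup\bigcup_{j=1}^r\gamma_j(u_j),$$
where $j(\neg q)=j(q)$. The *literal sets* $F(p,u)$ correspond bijectively to the $N=2|Q||\Sigma|^{r-1}$ literals. By the choice of the codes, for $|S|\le3$,
$$\text{the literal sets contained in }W(S,u)\text{ are exactly }F(p,u),\ p\in S.\tag{6}$$
Add a one-point block $\{*\}$, and let $Y_0$ be the union of all the blocks.

*Conditions.* A *condition* is a triple $(\mathcal W,\alpha,\beta)$, where $0\le\alpha\le\beta\le N$ and $\mathcal W$ is a family of subsets of $Y_0$. The family is specified by listing the allowed intersections with each block separately. We use three kinds.

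- (a) For each $j\ge1$ and $T\subseteq C_0\cup C_j$: take $\mathcal W=\{Y_0\setminus T\}$, with $\alpha=\beta$ equal to the number of literal sets disjoint from $T$.
- (b) For each label $q$: take $\mathcal W=\{W(\{q,\neg q\},u):u\in\Sigma^r\}$, with $\alpha=\beta=1$.
- (c) For each scheme: take $\mathcal W=\{W(S,u):u\in\prod_j\Sigma_j\}$, with $\alpha=1$ and $\beta=N$.

Every block has size $O(\log|\Phi|)$, so there are $|\Phi|^{O(1)}$ conditions. Each count in (a) is a sum over $p$ of a product over cells, and is computable in polynomial time.

Take a new block $D$ of size $O(\log|\Phi|)$, and put $Y=Y_0\cup D$. Assign a condition $(\mathcal W_U,\alpha_U,\beta_U)$ to each $U\subseteq D$, so that every condition occurs and both $U=\emptyset$ and $U=D$ receive condition (a) with $T=\emptyset$.

For $W\subseteq Y_0$, let $\varphi_U(W)$ count the blocks whose intersection with $W$ is not allowed by $\mathcal W_U$. Define
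$$\ell(W\cup U)=\alpha_U-N\varphi_U(W),\qquad\Delta(W\cup U)=\beta_U-\alpha_U+2N\varphi_U(W).$$

The indicator that a set has a prescribed intersection with a block $C$ has at most $2^{|C|}$ non-zero coefficients, all $\pm1$. Both $\ell$ and $\Delta$ are sums of $|\Phi|^{O(1)}$ products of at most two such indicators, with integer multipliers of absolute value at most $2N$. This gives the bounds on the norms and on the running time.

*Part 2.* Let $y$ be a $\delta$-solution, viewed as a function on literal sets. Put $\hat\nu(F)=y(F)$ and $\hat\nu(F\cup\{*\})=1-y(F)$ for each literal set $F$, with all other coefficients zero. Then $0\le\nu\le N$.

If $\varphi_U(W)\ge1$, then $\ell\le0$ and $\ell+\Delta\ge N$ at $W\cup U$, so the bounds hold. If $\varphi_U(W)=0$, we need $\alpha_U-\delta\le\nu(W)\le\beta_U$. For kind (a), $W$ contains $*$, so each literal set inside $W$ contributes exactly $1$. For kinds (b) and (c), the bounds follow from (6).

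*Part 1.* Let $\nu$ be positive with $\ell\le\nu\le\ell+2\Delta$. For $W\in\mathcal W_U$ we have $\nu(W\cup U)\ge\alpha_U$, with equality when $\alpha_U=\beta_U$. In particular $\nu(Y_0)=\nu(Y)=N$. So no set with a non-zero coefficient meets $D$, and $\nu(W\cup U)=\nu(W)$ throughout.

Fix $j\ge1$. By (a) and Möbius inversion on $C_0\cup C_j$, the coefficients of the sets having a given intersection with $C_0\cup C_j$ sum to the number of literal sets having that intersection.

Consequently, if $\hat\nu(B)>0$, then for every $j$ the set $B$ agrees on $C_0\cup C_j$ with some literal set. The intersection $B\cap C_0=\Gamma(p)$ determines $p$. It follows that $B\cap C_j$ is empty for $j=j(p)$ and encodes a symbol for every other $j\ge1$. Thus $B\setminus\{*\}$ is a literal set.

The sets $W(S,u)$ omit $*$, so (6) gives
$$\nu(W(S,u))=\sum_{p\in S}\hat\nu(F(p,u)).$$
Conditions (b) and (c) now say that $y(F)=\hat\nu(F)$ is a $0$-solution. $\square$

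**Proof of Lemma 4.** Let $M$ run on two-way infinite tapes for exactly $2^k$ steps, idling after it halts. Repeatedly halve this time interval to obtain a binary tree of intervals.

*Quantities.* For an interval $I$ of $2^e$ steps, let $\mathrm{in}(I)$ and $\mathrm{out}(I)$ be the states at its beginning and end. For each tape, whose index we suppress, let $\mathrm{sh}(I)$ be the displacement of the head during $I$.

For $|d|\le2^e$, consider the cell at offset $d$ from the head position at the beginning of $I$. Let $\mathrm{pre}(I,d)$ and $\mathrm{post}(I,d)$ be its contents at the beginning and end of $I$.

*Recurrences.* If $I$ has halves $I_1,I_2$, then
$$\mathrm{in}(I_1)=\mathrm{in}(I),\qquad\mathrm{in}(I_2)=\mathrm{out}(I_1),\qquad\mathrm{out}(I)=\mathrm{out}(I_2),$$
$$\mathrm{sh}(I)=\mathrm{sh}(I_1)+\mathrm{sh}(I_2),\qquad\mathrm{pre}(I_1,d)=\mathrm{pre}(I,d).$$
A head moves at most $2^{e-1}$ cells during either half. With $d^\pm=d\pm\mathrm{sh}(I_1)$, this gives
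$$\mathrm{pre}(I_2,d)=\begin{cases}\mathrm{post}(I_1,d^+)&|d^+|\le2^{e-1},\\\mathrm{pre}(I,d^+)&\text{otherwise,}\end{cases}$$
$$\mathrm{post}(I,d)=\begin{cases}\mathrm{post}(I_2,d^-)&|d^-|\le2^{e-1},\\\mathrm{post}(I_1,d)&|d^-|>2^{e-1},\ |d|\le2^{e-1},\\\mathrm{pre}(I,d)&\text{otherwise.}\end{cases}$$
At the root, in and pre are given by the input. At a leaf, out, sh and post are determined by in and pre through the transition table of $M$.

Traverse the tree depth first. Attach in and pre to the moment of entering an interval, and the other quantities to the moment of leaving it. Each recurrence then refers only to strictly earlier quantities.

*The machine.* The alternating machine verifies claims that a state, a symbol, or one two's-complement bit of a displacement has a specified value.

The index of $I$ among the intervals of its length occupies the leftmost $k-e$ tape cells. The offset $d$, when present, occupies the other $e+4$ cells in two's complement. Both are written with the most significant bit first. Passing to a half or to the parent moves the boundary between them by one cell, dropping or copying a sign bit of $d$.

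The finite control holds $e$, the kind of quantity, the tape index, the claimed value, a bounded number of symbols and carries, and a bounded number of counters up to $k+4$. The word $v$ is built into the transition table. There are $k^{O(1)}$ states.

To verify a claim, the machine evaluates its recurrence. Whenever it needs an earlier state, symbol or bit, it guesses the value existentially and then branches universally. One branch continues the evaluation. The other rewrites the tape to address the earlier quantity and verifies the guess.

Sums are computed one bit at a time, with the carry in the control. In particular, $d$ is replaced by $d^\pm$ in place, and is restored in the same way if needed. The address of a bit of $\mathrm{sh}(I_1)$ involves no offset, so a partly updated $d$ does not affect its verification. No further tape is required.

By induction along the traversal, the machine accepts exactly the true claims. Correct guesses yield the correct value, and a first incorrect guess fails on its verifying branch. The machine starts with the claim that the final state of the root interval is the rejecting state. $\square$
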